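# An Edgeworth expansion for nonlinear statistics under strongly Rayleigh sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of fixed size $N$ is drawn from a finite population by a strongly Rayleigh design. This class contains simple random, stratified, rejective, Sampford, pivotal and projection determinantal sampling. For a general statistic whose deletion differences of orders one, two and three satisfy moment bounds, we prove a one-term Edgeworth expansion with remainder $O(N^{-1})$. The only smoothness assumption is a Cramér type condition on the linear part, expressed through the pair inclusion probabilities. Subject to these assumptions, the bound is uniform in the design and in the population size. It covers $U$-statistics of any fixed degree whose kernel has a bounded fourth moment and whose linear part satisfies this condition.

*Keywords:* Edgeworth expansion; finite population; stable polynomial; strongly Rayleigh measure; $U$-statistic; unequal probability sampling

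## 1. Introduction and results

Consider a population $\mathcal A=\{1,\dots,n\}$ and a random subset $S\subset\mathcal A$ with exactly $N$ elements. The law of $S$ is called the design. It is *strongly Rayleigh* if the polynomial
$$\Psi(z)=\mathrm E\prod_{j\in S}z_j$$
has no zero with $\operatorname{Im}z_j>0$ for all $j$. Examples are simple random sampling, with or without strata, rejective, Sampford and pivotal sampling, determinantal designs with an orthogonal projection kernel, and weighted random spanning trees; see Borcea *et al.* (2009) and Brändén and Jonasson (2012).

Let $X_1,\dots,X_N$ be the elements of $S$ in uniformly random order. For $I\subset\mathcal A$ put $\xi_I=\mathbb 1\{I\subset S\}$ and $\pi_I=\mathrm E\xi_I$. For $f:\mathcal A\to\mathbb C$ write
$$\ell(f)=\sum_jf(j)(\xi_j-\pi_j),\qquad D(f)=\mathrm E|\ell(f)|^2=\sum_{j<k}(\pi_j\pi_k-\pi_{jk})|f(j)-f(k)|^2.\tag{1.1}$$
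The last identity is the Sen–Yates–Grundy formula. Its weights are non-negative for a strongly Rayleigh design (Borcea *et al.* 2009).

Let $T$ be a real function on the subsets of $\mathcal A$. We study the distribution of
$$W=T(S)-\mathrm ET(S).$$
The values of $T$ on sets with fewer than $N$ elements enter only the assumptions, and may be chosen freely. Define the deletion differences
$$\delta_{i_1\dots i_r}T=\sum_{J\subset\{i_1,\dots,i_r\}}(-1)^{|J|}\,T\big(S\setminus\{X_i:i\in J\}\big),$$
so that $\delta_1T=T(S)-T(S\setminus\{X_1\})$. The *linear part* of the statistic is
$$L=\ell(y),\qquad y(j)=\mathrm E(\delta_1T\mid X_1=j),$$
with $y(j)=0$ if $\pi_j=0$.

For simple random sampling, Robinson (1978) expanded the distribution of a sample sum, and Kokic and Weber (1990) treated $U$-statistics of degree two with remainder $o(N^{-1/2})$. Bloznelis and Götze (2000) reached the order $N^{-1}$ for these statistics, using fourth moments and a Cramér condition on the linear part alone. Bloznelis and Götze (2002) extended this to symmetric statistics. The corresponding result for independent observations is due to Bentkus *et al.* (1997). Stratified $U$-statistics were considered by Bloznelis (2007).

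For other designs the literature is mainly concerned with totals. Hájek (1964) and Berger (1998) studied normal approximation under rejective sampling and designs close to it. Expansions for totals under particular designs appear in Mirakhmedov *et al.* (2015) and Wang *et al.* (2019). Central limit theorems for linear statistics of strongly Rayleigh measures are given by Brändén and Jonasson (2012), by Michelen and Sahasrabudhe (2019), and in Theorem A.9 of the preprint arXiv:2612.29917. Some structural assumption on the design is needed, since low-order inclusion probabilities do not even determine asymptotic normality (Chen 2026).

We show that the second-order theory of nonlinear statistics extends to the whole class of fixed-size strongly Rayleigh designs. We scale $T$ so that its variance is of order $N$. The moment condition is
$$\|y(X_1)\|_4\le K,\qquad \|\delta_{12}T\|_4\le KN^{-1},\qquad \|\delta_{123}T\|_2\le KN^{-2},\tag{M}$$
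where $\|\cdot\|_p$ is the $L^p$ norm under the design. The smoothness condition is
$$D(e^{ity})\ge\rho N\qquad\text{for }1\le t\le N^{1/2}.\tag{C}$$
With $\Phi$ the standard normal distribution function, put
$$s^2=\mathrm EW^2,\qquad F(x)=\mathrm P\{W\le sx\},\qquad G(x)=\Phi(x)-\frac{\mathrm EW^3}{6s^3}\,\Phi'''(x).$$

**Theorem 1.1.** *Given $K,\rho>0$, there is a constant $A=A(K,\rho)$ with the following property. For every strongly Rayleigh design of fixed size $N\ge A$ and every statistic satisfying* (M) *and* (C), *we have $s>0$ and*
$$\sup_x|F(x)-G(x)|\le\frac AN.$$

Without smoothness we obtain a Berry–Esseen bound.

**Theorem 1.2.** *Given $K,\rho>0$, there is a constant $A=A(K,\rho)$ such that, for every strongly Rayleigh design of fixed size $N\ge A$ and every statistic satisfying* (M) *and $D(y)\ge\rho N$,*
$$\sup_x|F(x)-\Phi(x)|\le AN^{-1/2}.$$

For $U$-statistics, (M) follows from a single moment of the kernel.

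**Corollary 1.3.** *Let the design be strongly Rayleigh of fixed size $N$, and let*
$$U=\sum_{i_1<\dots<i_d}\mathcal H(X_{i_1},\dots,X_{i_d}),$$
*where $\mathcal H$ is symmetric and $\|\mathcal H(X_1,\dots,X_d)\|_4\le K$. Suppose that $y(j)=\mathrm E(\mathcal H(X_1,\dots,X_d)\mid X_1=j)$ satisfies* (C). *Then the conclusion of Theorem 1.1 holds for $W=U-\mathrm EU$ and $N\ge A$, with $A=A(K,\rho,d)$.*

Condition (M) also holds for smooth functions of Horvitz–Thompson means. Take $T(B)=N\phi(N^{-1}\sum_{j\in B}v(j))$, where $v$ is vector valued, $\mathrm E|v(X_1)|^4$ is bounded, and $\phi$ has bounded derivatives of orders one to three. Then (M) follows from the mean value theorem and the inequality $\pi_I\le\prod_{j\in I}\pi_j$.

To compare with Bloznelis and Götze (2000), take simple random sampling and, in their notation,
$$T(B)=N^{1/2}\sigma^{-1}\Big(\sum_{j\in B}g_1(j)+\sum_{\{j,k\}\subset B}g_2(j,k)\Big).$$
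Then (M) says that their ratios $\beta_4/\sigma^4$ and $\gamma_4/\sigma^4$ are bounded. Their Cramér condition implies (C) when $N/n$ stays away from 1. In this regime Theorem 1.1 gives their rate, with the expansion written in exact cumulants. We do not recover their explicit dependence of the bound on the parameters. The order $N^{-1}$ cannot be improved, since the next term of the expansion of a sample sum generally has this order (Robinson 1978).

Section 2 examines condition (C). The results are proved in Section 3, apart from an expansion of the characteristic function, which occupies Section 4. Section 5 contains the inequalities for strongly Rayleigh designs on which these arguments rest.

## 2. Smoothness conditions

For simple random sampling, (1.1) gives
$$D(e^{ity})=N\,\frac{n-N}{n-1}\big(1-|\mathrm Ee^{ity(X_1)}|^2\big),$$
so (C) is the usual local Cramér condition. If one unit $Y_i$ is drawn independently from each of $N$ strata, then $D(e^{ity})=\sum_i(1-|\mathrm Ee^{ity(Y_i)}|^2)$.

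In general a condition on the law of $y(X_1)$ alone would not suffice. Let stratum $i$ consist of two equally likely units with values $i/N$ and $1+i/N$. Then $y(X_1)$ is nearly uniform on $[0,2]$, but $L$ is a centred binomial variable.

From now on all designs are strongly Rayleigh and of fixed size. We first show that $D$ controls characteristic functions. We use the following theorem of Helton and Vinnikov (2007), in the form given by Lewis *et al.* (2005).

*Let $p$ be a real homogeneous polynomial of degree $N$ in three variables, with $p(1,0,0)=1$. If $u\mapsto p(u,a,b)$ has only real zeros for all real $a,b$, then $p(u,a,b)=\det(u\,\mathrm{Id}+aM_1+bM_2)$ for some real symmetric $N\times N$ matrices $M_1,M_2$.*

Determinantal representations were used to bound stable polynomials by Knese (2019).

**Lemma 2.1.** *For every complex $f$ we have $D(f)\le N\mathrm E|f(X_1)|^2$. For every real $\theta$,*
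$$|\mathrm Ee^{i\ell(\theta)}|\le\exp\{-D(e^{i\theta})/2\}.$$

*Proof.* For real $f_1,f_2$, the theorem applies to $p(u,a,b)=\Psi(u\mathbf 1+af_1+bf_2)$. Comparing the coefficients of $a$ and $a^2$ in $\Psi(\mathbf 1+af_r)=\det(\mathrm{Id}+aM_r)$ gives
$$\operatorname{tr}M_r^2=\sum_j\pi_jf_r(j)^2-D(f_r),\qquad r=1,2.$$
Since $D(f_1+if_2)=D(f_1)+D(f_2)$, the first assertion follows.

Now let $f_1+if_2=e^{i\theta}$. Then $\Psi(e^{i\theta})=\det(M_1+iM_2)$. The singular values $\lambda_k$ of this matrix satisfy
$$\sum_k\lambda_k^2=\operatorname{tr}M_1^2+\operatorname{tr}M_2^2=N-D(e^{i\theta}).$$
Hence $|\Psi(e^{i\theta})|^2=\prod_k\lambda_k^2\le\exp\sum_k(\lambda_k^2-1)=\exp\{-D(e^{i\theta})\}$. $\square$

Given $I\subset S$, the set $S\setminus I$ has generating polynomial $\partial^I\Psi/\pi_I$. Non-zero derivatives of $\Psi$ again have no zeros in the product of upper half-planes (Borcea *et al.* 2009). Thus this conditional design is strongly Rayleigh.

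Put $\mathcal F_m=\sigma(X_{m+1},\dots,X_N)$ and $\mathrm E_m=\mathrm E(\,\cdot\mid\mathcal F_m)$. Given $\mathcal F_m$, we call $\{X_1,\dots,X_m\}$ the *hidden sample*. It is a strongly Rayleigh sample of size $m$, and we write $D_m$ for its variance form (1.1). The next lemma shows that even a very small hidden sample inherits the Cramér condition.

**Lemma 2.2.** *Let $f$ be real, let $b\ge2$, and suppose that $D(e^{itf})\ge\rho N$ for $1\le t\le b$. Then, for $|t|\le b$ and $1\le m\le N$,*
$$\mathrm P\big\{D_m(e^{itf})<\rho m\min(t^2,1)/8\big\}\le\exp\{-c\rho^2m\},$$
*where $c>0$ is absolute. In particular, $D(e^{itf})\ge\rho N\min(t^2,1)/8$.*

*Proof.* First let $1\le|t|\le b$, and write $d_k=D_k(e^{itf})$. Apply (5.4) below, given $\mathcal F_k$, to the real and imaginary parts of $\ell(e^{itf})$. It shows that revealing $X_k$ removes on average at most the fraction $1/k$ of the variance:
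$$\mathrm E_kd_{k-1}\ge(1-1/k)\,d_k.$$
So $d_k/k$ is a submartingale as $k$ decreases from $N$.

We have $d_k\le k$ by Lemma 2.1, and $|d_k-d_{k+1}|\le C$ by Lemma 5.1(b). Therefore
$$\Big|\frac{d_k}k-\frac{d_{k+1}}{k+1}\Big|\le\frac{C+1}k.$$
The squares of these bounds, summed over $k\ge m$, give $O(1/m)$. Azuma's inequality yields $\mathrm P\{d_m<\rho m/2\}\le\exp\{-c\rho^2m\}$.

For $0<|t|<1$ put $r=\lceil1/|t|\rceil$, so that $1\le r|t|\le2$. The weights in (1.1) are non-negative, whence $D_m(e^{irtf})\le r^2D_m(e^{itf})$. Now use the first case. The last assertion is the case $m=N$, where the event is non-random. $\square$

## 3. Proofs

Two ideas are taken from Bentkus *et al.* (1997) and Bloznelis and Götze (2000). The statistic is almost linear in a small hidden sample, and the smoothing parameter may depend on the rest of the data.

The proof of Bloznelis and Götze also uses the representation of Erdős and Rényi (1959) and an orthogonal Hoeffding decomposition. Neither is available for a general design. We replace the former by Lemmas 2.1 and 2.2 and by bounds for complex exponential tilts. We replace the latter by a non-orthogonal decomposition, which is controlled by an Efron–Stein inequality.

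### 3.1. Notation

In Sections 3 and 4, positive constants $c,C$ depend only on $K$ and $\rho$, and $N$ is large in terms of these. We write $a\ll b$ or $a=O(b)$ for $|a|\le Cb$.

For $3\le m\le N$ define $\mathcal F_m$-measurable kernels by
$$y_m(X_1)=\mathrm E(\delta_1T\mid\mathcal F_m,X_1),\qquad h_m(X_1,X_2)=\mathrm E(\delta_{12}T\mid\mathcal F_m,X_1,X_2),$$
$$a_m(X_1)=(m-1)\,\mathrm E(h_m(X_1,X_2)\mid\mathcal F_m,X_1).$$
Let $L_m$ and $Q_m$ be the statistics
$$\sum_{i\le m}y_m(X_i)\qquad\text{and}\qquad\sum_{i<j\le m}h_m(X_i,X_j)-\sum_{i\le m}a_m(X_i),$$
each centred by its conditional mean given $\mathcal F_m$. Define $R_m$ and $V_m$ by
$$W=\mathrm E_mW+L_m+V_m,\qquad V_m=Q_m+R_m.\tag{3.1}$$
For $m=N$ we omit the subscript; note that $y_N=y$. Put
$$g_i=\delta_iT-y(X_i),\qquad b_m=y_m(X_1)-y(X_1),\qquad\Gamma=\sum_{i=1}^Ng_i^2,\qquad\Gamma_m=\mathrm E_m\Gamma.$$
Thus $b_m=\mathrm E(g_1\mid\mathcal F_m,X_1)$. Lemma 5.5 gives
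$$\|V_m\|_4+\|Q_m\|_4\ll\frac mN,\qquad\|R_m\|_2\ll\frac{m^{3/2}}{N^2},\qquad\|g_1-b_m\|_4\ll\frac{m^{1/2}}N,\tag{3.2}$$
$$\|g_1\|_4\ll N^{-1/2},\qquad\|\Gamma\|_2\ll1,\qquad\|\Gamma-\Gamma_m\|_2\ll(m/N)^{1/2}.\tag{3.3}$$

Since $D_m^{1/2}$ is a seminorm, Lemma 2.1 implies
$$D_m(e^{ity_m})^{1/2}\ge D_m(e^{ity})^{1/2}-\big(m\,\mathrm E_m|e^{itb_m}-1|^2\big)^{1/2}.\tag{3.4}$$
By (3.3), $\mathrm E(\mathrm E_mb_m^2)^2\ll N^{-2}$. Combining this with (3.4) and Lemma 2.2, we get
$$\mathrm P\{D_m(e^{ity_m})<cmt^2\}\ll N^{-2}\qquad\text{for }|t|\le2,\ m\ge N^{1/5}.\tag{3.5}$$
Here (C) is needed only for $1\le t\le2$.

### 3.2. Proof of Theorem 1.1

Fix $m=\lfloor N^{1/4}\rfloor$, and put $W'=W-V_m$ and $\psi(t)=\mathrm E_me^{itW'}$. By (3.2),
$$\mathrm P\{|V_m|>N^{-1/2}\}\ll m^4N^{-2}\le N^{-1}.\tag{3.6}$$
Let $\varepsilon=\rho/200$, and introduce the $\mathcal F_m$-measurable quantities
$$H=\max\Big\{1,\frac{(\varepsilon N)^{1/2}}{2(1+\Gamma_m)}\Big\},\qquad J=\int_{1\le|t|\le2H}|\psi(t)|\,\frac{dt}{|t|}.$$
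Lemma 2.1 shows that $\rho\le1$, so $2H\le N^{1/2}$.

*Step 1: smoothing.* Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\omega$ be the Schwartz function with Fourier transform $\chi$, and put $\Omega(u)=\int_{-\infty}^u\omega$.

Let $w$ be the probability density with characteristic function $\hat w(t)=(1-|t|)_+e^{-|t|}$. It is a convolution with the Cauchy density, so $w(u)\ge c/(1+u^2)$. Hence
$$|\mathbb 1\{u\ge0\}-\Omega(u)|+\sup_{|v|\le1}|\omega(u+v)|\ll w(u).\tag{3.7}$$
In particular,
$$\mathrm P\{W'\le x\}-\mathrm E\,\Omega(H(x-W'))\ll\mathrm E\,w(H(x-W')).$$

The Fourier transform of $\Omega(Hu)-\Omega(u)$ is supported in $1\le|t|\le2H$, where it is bounded by $1/|t|$. The transform of $w(Hu)-H^{-1}\omega(u)$ is $H^{-1}(\hat w(t/H)-\chi(t))$. This is $O(H^{-2})$ for $|t|\le1$, is $O(1/|t|)$ for $1\le|t|\le2H$, and vanishes elsewhere. Fourier inversion, conditionally on $\mathcal F_m$, therefore gives
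$$\mathrm P\{W'\le x\}-\mathrm E\,\Omega(x-W')\ll\mathrm EJ+\mathrm EH^{-2}+\mathrm EH^{-1}|\omega(x-W')|.$$
We have $H^{-1}\ll N^{-1/2}(1+\Gamma_m)$, so $\mathrm EH^{-2}\ll N^{-1}$. Using (3.6) and (3.7) to replace $W'$ by $W$ inside $\Omega$ and $\omega$, we obtain
$$\mathrm P\{W'\le x\}-\mathrm E\,\Omega(x-W)\ll N^{-1}+\mathrm EJ+N^{-1/2}\,\mathrm E(1+\Gamma_m)w(x-W).\tag{3.8}$$

*Step 2: the bound $\mathrm EJ\ll N^{-1}$.* Fix $t$ with $1\le|t|\le N^{1/2}$, and put
$$\eta_i=|e^{itg_i}-1|^2,\qquad Z=\frac1m\sum_{i\le m}\eta_i-\frac1N\sum_{i\le N}\eta_i.$$
By exchangeability, $\mathrm E_m\eta_1\le\mathrm E_mZ+t^2\Gamma_m/N$. Consequently
$$\tfrac12\mathrm E_m|e^{itb_m}-1|^2\le\mathrm E_mZ+t^2\Gamma_m/N+N\,\mathrm E_m(g_1-b_m)^2.\tag{3.9}$$
We bound the three terms on the right in turn.

Given $S$, the variable $Z$ is the centred mean of a simple random sample of $m$ numbers from $[0,4]$. Thus $\mathrm Ee^{\lambda Z}\le e^{2\lambda^2/m}$ (Hoeffding 1963). By Jensen's inequality the same bound holds for $\mathrm E_mZ$. So the first term exceeds $\varepsilon$ with probability at most $e^{-m\varepsilon^2/8}$.

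On the event $|t|\le2H$, the second term can exceed $\varepsilon$ only if $H=1$ and $\Gamma_m>\varepsilon N/4$. By (3.3), this has probability $O(N^{-2})$.

By (3.2), the third term exceeds $\varepsilon$ with probability $O(m^2N^{-2})=O(N^{-3/2})$.

Since $6\varepsilon\le\rho/32$, we can combine (3.9), (3.4) and Lemma 2.2. Outside an event of probability $O(N^{-3/2})$, the inequality $|t|\le2H$ implies $D_m(e^{ity_m})\ge\rho m/32$. As $W'$ is linear in the hidden sample, Lemma 2.1 then gives $|\psi(t)|\le e^{-\rho m/64}$. Hence
$$\mathrm E|\psi(t)|\mathbb 1\{|t|\le2H\}\ll N^{-3/2},$$
and $\mathrm EJ\ll N^{-3/2}\log N$.

*Step 3: a weighted concentration bound.* We show that
$$\mathrm E(1+\Gamma_m)w(x-W)\ll N^{-1/2}.\tag{3.10}$$
For $m\le k\le N$ let
$$p_k=\mathrm E_kw(x-W)\le\int_{-1}^1|\mathrm E_ke^{itW}|\,dt.$$
Given $0<|t|\le1$, put $k'=\min(k,\lceil N^{1/2}/|t|\rceil)$. By (3.1), (3.2), (3.5) and Lemma 2.1,
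$$\|\mathrm E_ke^{itW}\|_4\le\|\mathrm E_{k'}e^{itW}\|_4\ll e^{-ck't^2}+N^{-1/2}+\frac{|t|k'}N\ll e^{-ckt^2}+e^{-c|t|\sqrt N}+N^{-1/2}.$$
Integration gives $\|p_k\|_4\ll k^{-1/2}$. In particular, $\|p_k\|_1=p_N\ll N^{-1/2}$. By Hölder's inequality,
$$\|p_k\|_2\le\|p_k\|_1^{1/3}\|p_k\|_4^{2/3}\ll N^{-1/6}k^{-1/3}.$$

Let $k_i=\min(2^im,N)$. Then $\Gamma_m=\mathrm E\Gamma+\sum_i(\Gamma_{k_i}-\Gamma_{k_{i+1}})$, where the sum is over $i\ge0$ with $k_i<N$. The $i$th summand is $\mathcal F_{k_i}$-measurable, and by (3.3) its $L^2$ norm is $O((k_i/N)^{1/2})$. So the left side of (3.10) is
$$\ll p_N+\sum_i(k_i/N)^{1/2}\|p_{k_i}\|_2\ll N^{-1/2}\Big(1+\sum_i(k_i/N)^{1/6}\Big)\ll N^{-1/2}.$$

*Step 4: conclusion.* The right side of (3.8) is now $O(N^{-1})$. The Fourier–Stieltjes transform of $G(x/s)$ is
$$\gamma(t)=e^{-s^2t^2/2}\big(1+(it)^3\,\mathrm EW^3/6\big).$$
By Fourier inversion and Lemma 4.1,
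$$\mathrm E\,\Omega(x-W)-G(x/s)\ll\int|\chi(t)\mathrm Ee^{itW}-\gamma(t)|\,\frac{dt}{|t|}\ll N^{-1}.$$
Thus $\mathrm P\{W'\le x\}=G(x/s)+O(N^{-1})$ uniformly in $x$. By Lemma 4.1, the derivative of $x\mapsto G(x/s)$ is $O(N^{-1/2})$. Shifting $x$ by $\pm N^{-1/2}$ and using (3.6), we get the same estimate for $W$. $\square$

### 3.3. Proof of Theorem 1.2

Lemma 2.1, applied to $e^{ity}-1-ity$, gives
$$D(e^{ity})^{1/2}\ge N^{1/2}\big(|t|\rho^{1/2}-t^2K^2/2\big).$$
Put $\lambda=\rho^{1/2}/(2K^2)$. Then $D(e^{it\lambda y})\ge\lambda^2\rho N/4$ for $1\le t\le2$, so Lemma 4.1 applies to $\lambda T$. Esseen's smoothing inequality gives $F-G\ll N^{-1/2}$. The moment bounds of Lemma 4.1 give $G-\Phi\ll N^{-1/2}$. $\square$

### 3.4. Proof of Corollary 1.3

Take
$$T(B)=\binom{N-1}{d-1}^{-1}\sum_{I\subset B,\ |I|=d}\mathcal H(I).$$
Then $\delta_{1\dots r}T$ consists of the $\binom{N-r}{d-r}$ terms of $T(S)$ that contain $X_1,\dots,X_r$; there are none if $r>d$. Hence $y$ is as stated, and Minkowski's inequality gives (M) with $d^2K$ in place of $K$. The functions $F$ and $G$ are unchanged by the rescaling. $\square$

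## 4. Expansions

For a polynomial $\Pi=\sum_Ic_I\xi_I$, of degree $\max\{|I|:c_I\ne0\}$, write $[\Pi]=\sum_I|c_I|\pi_I$. The same quantity for the hidden sample is denoted by $[\Pi]_m$. For a function $f$ on $\mathcal A$, $\|f\|_p$ means $\|f(X_1)\|_p$, and similarly for kernels.

**Lemma 4.1.** *Assume* (M), *and assume the inequality in* (C) *for $1\le t\le2$. Then, for large $N$, we have $cN\le s^2\ll N$, $\mathrm EW^3\ll N$, and*
$$\int_{|t|\le2}|\mathrm Ee^{itW}-\gamma(t)|\,\frac{dt}{|t|}\ll N^{-1}.\tag{4.1}$$

*Proof.* Put $\sigma^2=\mathrm EL^2$. By (1.1), $\sigma^2\ge D(e^{iy})\ge\rho N$. By Lemma 5.2, the second, third and fourth cumulants of $L$ are $O(N)$, so $\|L\|_4\ll N^{1/2}$. Now $W=L+Q+R$, and (3.2) and Hölder's inequality give
$$s^2=\sigma^2+2\,\mathrm EQL+O(1),\qquad\mathrm EW^3=\mathrm EL^3+3\,\mathrm EQL^2+O(N^{1/2}).\tag{4.2}$$
Here $\mathrm EQL\ll N^{1/2}$ and $\mathrm EQL^2\ll N$. This proves the assertions about moments.

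To prove (4.1), write $\tau=|t|N^{1/2}$.

*Step 1: the range $N^{1/16}\le\tau\le2N^{1/2}$.* Take $m=\lceil N\tau^{-3/2}\rceil$ in (3.1), and use
$$e^{itV_m}=1+itQ_m+O(t^2Q_m^2+|tR_m|).$$
Since $\|h_m\|_4\le K/N$ and $\|a_m\|_4\le K$, we have $\mathrm E[Q_m]_m\ll N$. Outside the event in (3.5), Lemma 5.1(c) gives
$$\mathrm E_m(1+itQ_m)e^{itL_m}\ll(1+[Q_m]_m)\,e^{-c\sqrt\tau}.$$
On that event we use $|\mathrm E_me^{itW}|\le1$. By (3.2),
$$\mathrm Ee^{itW}\ll Ne^{-c\sqrt\tau}+N^{-2}+\frac{t^2m^2}{N^2}+\frac{|t|m^{3/2}}{N^2}\ll\frac1{N\tau}.$$
Also $\gamma(t)\ll e^{-c\tau^2}$. So this range contributes $O(N^{-1})$ to (4.1).

From now on $0<\tau\le N^{1/16}$. It suffices to prove that
$$\mathrm Ee^{itW}-\gamma(t)\ll\mathcal R:=N^{-1}\tau(1+\tau)^{-3/2}+N^{-5/4}\tau(1+\tau)^3.\tag{4.3}$$
By (3.2), $\mathrm E|V|^3\ll1$ and $\mathrm E|V^2-Q^2|\ll N^{-1/2}$. Hence
$$\mathrm Ee^{itW}=\mathrm E(1+itQ)e^{itL}+it\,\mathrm ERe^{itL}-\tfrac12t^2\,\mathrm EQ^2e^{itL}+O(\mathcal R).\tag{4.4}$$

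*Step 2: the terms containing $R$ and $Q^2$.* Put $\bar y=y\mathbb 1\{|y|\le N^{1/4}\}$ and $\bar L=\ell(\bar y)$. Lemma 2.1 gives $\|L-\bar L\|_2\ll N^{1/4}$. Replacing $L$ by $\bar L$ in these two terms therefore costs $O(N^{-5/4}(\tau^2+\tau^3))$.

By (5.3), $\|\bar L\|_{64}\ll N^{1/2}$. Also $D(e^{iuy}-e^{iu\bar y})\le4K^4$ for all real $u$, so Lemma 2.2 applies to $\bar y$ with $\rho/2$ and $b=2$. Finally, $|t|\|\bar y\|_\infty\le N^{-3/16}$.

We use Lemma 5.3 with $r=32$. Since $\|Q^2\|_2\ll1$ and $[Q^2]\ll N^2$, it gives
$$\mathrm EQ^2e^{it\bar L}\ll(1+\tau)^{32}e^{-c\tau^2}+N^{-4}.$$

For the other term take $m=\lceil N/(1+\tau)\rceil$. Given $\mathcal F_m$,
$$\Pi=R-R_m=\mathrm E_mW+L_m+Q_m-L-Q$$
is a polynomial of degree at most two in the indicators of the hidden sample. It satisfies $\|\Pi\|_2\ll N^{-1/2}$ and $\mathrm E[\Pi]_m\ll N$.

Apply Lemma 5.3 to the hidden sample, whose centred linear statistic is $\bar L-\mathrm E_m\bar L$. Lemma 2.2 and the Cauchy–Schwarz inequality then give
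$$\mathrm E\,\Pi e^{it\bar L}\ll N^{-1/2}\big((1+\tau)^{32}e^{-cmt^2}+e^{-cm}\big)+N^{-5}.$$
Here $mt^2\ge\tau^2/(1+\tau)$. Moreover $\|R_m\|_2\ll N^{-1/2}(1+\tau)^{-3/2}$, so
$$\mathrm ERe^{it\bar L}\ll N^{-1/2}(1+\tau)^{-3/2}.$$
Thus both terms are $O(\mathcal R)$.

*Step 3: the main term, truncated.* We now truncate at a level depending on $t$. Put
$$B=\{j:|ty(j)|>1/4\},\qquad y''=y\mathbb 1_B,\qquad y'=y-y'',\qquad L'=\ell(y').$$
By (M),
$$\sum_{j\in B}\pi_j\ll Nt^4,\qquad\|y''\|_1\ll|t|^3,\qquad\|y''\|_{4/3}\ll t^2,\qquad\|y''\|_2\ll|t|.\tag{4.5}$$

Let $Y$ be $L'$ or $Q$, and let $u$ lie on the segment from $0$ to $it$. Recall that $\|h\|_4\le K/N$ and $\|a\|_4\le K$. Taylor's formula and Lemma 5.2, with all four exponents equal to 4, give
$$\frac{\mathrm EYe^{uL'}}{\mathrm Ee^{uL'}}=u\,\mathrm EYL'+\tfrac12u^2\,\mathrm EYL'^2+O(N|u|^3).$$

Replace $L'$ by $L$ in the two moments, including in $Y$ when $Y=L'$. By multilinearity, Lemma 5.2 and (4.5), they change by $O(Nt^2)$ and $O(N|t|)$ respectively. The exponents used are $(4/3,4)$ and $(2,4,4)$, with the first assigned to $y''$. Integrating in $u$ when $Y=L'$, we obtain
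$$\mathrm Ee^{itL'}=\exp\{-\sigma^2t^2/2+(it)^3\,\mathrm EL^3/6+O(Nt^4)\},$$
$$\mathrm EQe^{itL'}=\big(it\,\mathrm EQL+\tfrac12(it)^2\,\mathrm EQL^2+O(N|t|^3)\big)\,\mathrm Ee^{itL'}.$$
Since $N|t|^3\le1$, it follows that
$$\mathrm E(1+itQ)e^{itL'}=e^{-\sigma^2t^2/2}\Big(1-t^2\,\mathrm EQL+\frac{(it)^3}6(\mathrm EL^3+3\,\mathrm EQL^2)\Big)+O(N^{-1}\tau^2e^{-c\tau^2}).$$
By (4.2), the right side is $\gamma(t)+O(\mathcal R)$.

*Step 4: removal of the truncation.* By (4.5) and Lemma 2.1,
$$\|\ell(y'')\|_{4/3}\le\|\ell(y'')\|_1^{1/2}\|\ell(y'')\|_2^{1/2}\ll N^{3/4}t^2.$$
As $\|Q\|_4\ll1$, we get $t\,\mathrm EQ(e^{itL}-e^{itL'})\ll N^{-5/4}\tau^4$.

Next put $\mu=\sum_j\pi_jy''(j)$ and
$$\Pi'=e^{-it\mu}\Big(1+\sum_{j\in B}(e^{ity(j)}-1)\xi_j\Big)-1.$$
Then $[\Pi']\ll Nt^4$ by (4.5), and
$$|e^{it\ell(y'')}-1-\Pi'|\le4\sum_{\{j,k\}\subset B}\xi_{jk}.$$
The right side has expectation $O(N^2t^8)$, because $\pi_{jk}\le\pi_j\pi_k$. Lemmas 2.1 and 2.2 give
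$$D(e^{ity'})^{1/2}\ge c\tau-C(Nt^4)^{1/2}\ge c\tau/2.$$
Lemma 5.1(c) now yields
$$\mathrm Ee^{itL}-\mathrm Ee^{itL'}\ll N^{-1}\tau^4e^{-c\tau^2}+N^{-2}\tau^8\ll\mathcal R.$$
Together with (4.4) and Steps 2 and 3, this proves (4.3). $\square$

## 5. Auxiliary results

Of the earlier results, this section uses only Lemma 2.1. In Lemmas 5.1–5.4, $C$ is absolute and $C_r$ depends only on $r$. Units with $\pi_j=0$ are discarded. For $x\in\mathbb C^n$ define the tilted expectation and inclusion probabilities
$$\mathrm E^xY=\frac{\mathrm EYe^{\ell(x)}}{\mathrm Ee^{\ell(x)}},\qquad\pi_I(x)=\mathrm E^x\xi_I.$$
A superscript $(j)$ refers to the design of $S\setminus\{j\}$ given $j\in S$.

**Lemma 5.1.**

(a) *If $\|x\|_\infty<3/2$, then $\mathrm Ee^{\ell(x)}\ne0$. If $\|x\|_\infty\le1$ and $|I|\le4$, then $|\pi_I(x)|\le C\pi_I$.*

(b) *If $\|f\|_\infty\le1$, then $|D^{(j)}(f)-D(f)|\le C$.*

(c) *If $\theta$ is real and $\Pi$ has degree at most two, then $|\mathrm E\,\Pi e^{i\ell(\theta)}|\le C[\Pi]\exp\{-D(e^{i\theta})/2\}$.*

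*Proof.* Suppose that all $z_k$ lie in the upper half-plane. As $\Psi$ is affine in $z_j$, we have $\Psi/\partial_j\Psi=z_j-\zeta$, where $\zeta$ is its zero in that variable. Since $\operatorname{Im}\zeta\le0$, this ratio lies in the upper half-plane. By homogeneity, $\Psi\ne0$ and $\operatorname{Re}(\partial_j\Psi/\Psi)>0$ whenever all $\operatorname{Re}z_k>0$. This applies to $z=e^x$ with $\|x\|_\infty<3/2$.

For $\|x\|_\infty\le1$, the function $u\mapsto(\partial_j\Psi/\Psi)(e^{ux})$ has positive real part on $|u|<3/2$ and equals $\pi_j$ at $0$. By Carathéodory's inequality its modulus at $u=1$ is at most $5\pi_j$. So $|\pi_j(x)|\le5e\pi_j$. Iterating the identity $\pi_I(x)=\pi_j(x)\pi^{(j)}_{I\setminus\{j\}}(x)$ proves (a).

For real $f$, the difference $D^{(j)}(f)-D(f)$ is the second derivative of $\log(\pi_j(uf)/\pi_j)$ at $u=0$. It is bounded by (a) and Cauchy's estimates. Adding real and imaginary parts proves (b).

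For (c), apply Lemma 2.1 conditionally on $I\subset S$, for each term of $\Pi$, and use (b) at most twice. $\square$

Write $\nabla^r$ for the $r$th derivative in $x$, regarded as a multilinear form.

**Lemma 5.2.** *Let $k\in\{1,2\}$ and $U_h=\sum_{|I|=k}h(I)\xi_I$. Let $r\ge1$, $1/p_0+\dots+1/p_r\le1$ and $\|x\|_\infty\le1/4$. Then*
$$\big|\nabla^r(\mathrm E^xU_h)(f_1,\dots,f_r)\big|\le C_rN^k\|h\|_{p_0}\prod_{i=1}^r\|f_i\|_{p_i}.\tag{5.1}$$

*Proof.* The form is linear in each of $h,f_1,\dots,f_r$. We use the multilinear Riesz–Thorin theorem (Bergh and Löfström 1976, Theorem 4.4.1) and monotonicity of the norms. They reduce (5.1) to the case where one exponent is 1 and the others are $\infty$.

If $p_0=1$, the bound follows from Lemma 5.1(a) and Cauchy's estimates.

Suppose that $p_1=1$; the other cases are symmetric. We claim that
$$\sum_{|I|=k}|\partial_l\pi_I(x)|\le CN^{k-1}\pi_l\qquad\text{for }\|x\|_\infty\le1/2.\tag{5.2}$$
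Cauchy's estimate, in a direction with suitably chosen unimodular coordinates, gives $\sum_j|\partial_j\pi_l(x)|\le C\pi_l$. Since $\partial_l\pi_j(x)=\partial_j\pi_l(x)$, this is (5.2) for $k=1$.

For $k=2$, differentiate $\pi_{jj'}(x)=\pi_j(x)\pi^{(j)}_{j'}(x)$. Apply the case $k=1$ to the original and the conditional designs. The sum in (5.2) is then at most
$$CN\pi_l+C\sum_{j\ne l}\pi_j\pi_l^{(j)}\le2CN\pi_l.$$

By (5.2), $|\nabla(\mathrm E^xU_h)(f_1)|\le CN^k\|h\|_\infty\|f_1\|_1$ for $\|x\|_\infty\le1/2$. Cauchy's estimates in the remaining directions complete the proof. $\square$

At $x=0$, the form in (5.1) is the joint cumulant of $U_h,\ell(f_1),\dots,\ell(f_r)$. In particular, for real $f$ and $r\ge2$, the $r$th cumulant of $\ell(f)$ is bounded by $C_rN\|f\|_2^2\|f\|_\infty^{r-2}$. Expressing moments through cumulants, we obtain
$$\|\ell(f)\|_{2r}\le C_r\big(N^{1/2}\|f\|_2+\|f\|_\infty\big).\tag{5.3}$$

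**Lemma 5.3.** *Let $f$ be real, let $|t|\|f\|_\infty\le1/2$, and let $\Pi$ have degree at most four. For every integer $r\ge1$,*
$$|\mathrm E\,\Pi e^{it\ell(f)}|\le C_re^{-D(e^{itf})/2}\,\|\Pi\|_2\big(1+\mathrm E|t\ell(f)|^{2r}\big)^{1/2}+C_r[\Pi]\big(|t|\|f\|_\infty\big)^r.$$

*Proof.* By Lemma 5.1(a), $u\mapsto\mathrm E^{uf}\Pi$ is analytic and bounded by $C[\Pi]$ for $|u|\|f\|_\infty\le1$. At $u=it$ it therefore differs from its Taylor polynomial of degree $r-1$ by at most $2C[\Pi](|t|\|f\|_\infty)^r$.

Its $j$th derivative at $0$ is the joint cumulant of $\Pi$ and $j$ copies of $\ell(f)$. By Hölder's inequality this is bounded by $C_r\|\Pi\|_2(\mathrm E|\ell(f)|^{2j})^{1/2}$ for $j<r$. Multiply by $\mathrm Ee^{it\ell(f)}$ and use Lemma 2.1. $\square$

The case $p=2$ of the next inequality is the known spectral gap of the down-up walk (Kaufman and Oppenheim 2020; Anari *et al.* 2019). We include the short proof. The martingale that reveals a strongly Rayleigh sample in random order was used by Pemantle and Peres (2014).

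**Lemma 5.4.** *Let $Y$ be a real function of $S$, and let $v_m=\mathrm E(\mathrm E_{m-1}Y-\mathrm E_mY)^2$. Then*
$$Nv_N\le\operatorname{Var}Y\le Nv_1.\tag{5.4}$$
*Moreover, for $p\in\{2,4\}$, $1\le m\le N$ and every $\mathcal F_1$-measurable $Y'$,*
$$\|Y-\mathrm E_mY\|_p\le Cm^{1/2}\|Y-Y'\|_p.\tag{5.5}$$

*Proof.* Let $m\ge2$. Given $\mathcal F_m$, write $\mathrm E_{m-1}Y-\mathrm E_mY=u(X_m)$ and $Z=\mathrm E_{m-2}Y-\mathrm E_mY$. The inequality $D_m(u)\le m\,\mathrm E_mu(X_m)^2$ of Lemma 2.1 says that $\mathrm E_mu(X_m)u(X_{m-1})\le0$. Since $Z$ is symmetric in $X_m$ and $X_{m-1}$,
$$2v_m=\mathrm EZ\big(u(X_m)+u(X_{m-1})\big)\le(v_m+v_{m-1})^{1/2}(2v_m)^{1/2}.$$
So $v_m\le v_{m-1}$. As $\operatorname{Var}Y=\sum_mv_m$, this proves (5.4).

Suppose that $\mathrm EY=0$. Applying (5.4) to $Y$ and to $Y^2$ gives
$$\mathrm EY^4\le(\mathrm EY^2)^2+N\|Y^2-(\mathrm E_1Y)^2\|_2^2\le5N\|Y-\mathrm E_1Y\|_4^2\,\|Y\|_4^2.$$
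Also $\|Y-\mathrm E_1Y\|_p\le2\|Y-Y'\|_p$. This proves (5.5) for $m=N$. For general $m$, apply that case to the hidden sample, raise to the power $p$, and take expectations. $\square$

**Lemma 5.5.** *Condition* (M) *implies* (3.2) *and* (3.3).

*Proof.* Condition on $\mathcal F_m$. Extend $L_m$, $Q_m$, $V_m$ and $R_m$ to subsets of the hidden sample by their defining formulas, keeping the kernels and the centring constants fixed. Then
$$\delta_1V_m=\delta_1T-y_m(X_1)=g_1-b_m,\qquad\delta_1Q_m=\sum_{j=2}^mh_m(X_1,X_j)-a_m(X_1).$$
Both have mean zero given $\mathcal F_m$ and $X_1$, and hence so does $\delta_1R_m$. Further,
$$\delta_{12}V_m=\delta_{12}T,\qquad\delta_{12}Q_m=h_m(X_1,X_2),\qquad\delta_{123}R_m=\delta_{123}T,$$
and $\delta_{12}R_m$ has mean zero given $\mathcal F_m$, $X_1$ and $X_2$.

For any statistic $Y$, the variable $Y-\delta_iY$ is a function of the observations other than $X_i$. We may therefore apply (5.5) conditionally on $\mathcal F_m$, then on $(\mathcal F_m,X_1)$, and then on $(\mathcal F_m,X_1,X_2)$. For $Y=V_m$ or $Y=Q_m$, the first two applications give
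$$\|Y\|_4\ll m^{1/2}\|\delta_1Y\|_4\ll m\|\delta_{12}Y\|_4\ll m/N.$$
For $R_m$, all three give $\|R_m\|_2\ll m^{3/2}\|\delta_{123}T\|_2$. This proves (3.2).

Taking $m=N$ gives $\|g_1\|_4\ll N^{-1/2}$, and so $\|\Gamma\|_2\ll1$. Finally, $\Gamma'=\sum_{i\ge2}(g_i-\delta_{1i}T)^2$ is $\mathcal F_1$-measurable, and
$$\|\Gamma-\Gamma'\|_2\le\|g_1\|_4^2+N\|\delta_{12}T\|_4\big(2\|g_1\|_4+\|\delta_{12}T\|_4\big)\ll N^{-1/2}.$$
The last bound in (3.3) now follows from (5.5). $\square$

## References

Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019) Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Proc. 51st ACM Symposium on Theory of Computing*, 1–12.

Bentkus, V., Götze, F. and van Zwet, W.R. (1997) An Edgeworth expansion for symmetric statistics. *Ann. Statist.*, **25**, 851–896.

Berger, Y.G. (1998) Rate of convergence to normal distribution for the Horvitz–Thompson estimator. *J. Statist. Plann. Inference*, **67**, 209–226.

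Bergh, J. and Löfström, J. (1976) *Interpolation Spaces*. Berlin: Springer.

Bloznelis, M. (2007) Second-order and resampling approximation of finite population U-statistics based on stratified samples. *Statistics*, **41**, 321–332.

Bloznelis, M. and Götze, F. (2000) An Edgeworth expansion for finite-population U-statistics. *Bernoulli*, **6**, 729–760.

Bloznelis, M. and Götze, F. (2002) An Edgeworth expansion for symmetric finite population statistics. *Ann. Probab.*, **30**, 1238–1265.

Borcea, J., Brändén, P. and Liggett, T.M. (2009) Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, **22**, 521–567.

Brändén, P. and Jonasson, J. (2012) Negative dependence in sampling. *Scand. J. Statist.*, **39**, 830–838.

Chen, J. (2026) Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

Erdős, P. and Rényi, A. (1959) On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, **4**, 49–61.

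Hájek, J. (1964) Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, **35**, 1491–1523.

Helton, J.W. and Vinnikov, V. (2007) Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, **60**, 654–674.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

*How to fit predictive models for design-based inference under complex sampling* (2026) Preprint, arXiv:2612.29917.

Kaufman, T. and Oppenheim, I. (2020) High order random walks: beyond spectral gap. *Combinatorica*, **40**, 245–281.

Knese, G. (2019) Global bounds on stable polynomials. *Complex Anal. Oper. Theory*, **13**, 1895–1915.

Kokic, P.N. and Weber, N.C. (1990) An Edgeworth expansion for U-statistics based on samples from finite populations. *Ann. Probab.*, **18**, 390–404.

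Lewis, A.S., Parrilo, P.A. and Ramana, M.V. (2005) The Lax conjecture is true. *Proc. Amer. Math. Soc.*, **133**, 2495–2499.

Michelen, M. and Sahasrabudhe, J. (2019) Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Mirakhmedov, S.M., Jammalamadaka, S.R. and Ekström, M. (2015) Edgeworth expansions for two-stage sampling with applications to stratified and cluster sampling. *Canad. J. Statist.*, **43**, 578–599.

Pemantle, R. and Peres, Y. (2014) Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, **23**, 140–160.

Robinson, J. (1978) An asymptotic expansion for samples from a finite population. *Ann. Statist.*, **6**, 1005–1011.

Wang, Z., Kim, J.K. and Peng, L. (2019) Bootstrap inference for the finite population total under complex sampling designs. arXiv:1901.01645.
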